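# Characterizing Gaussian Equivalence in Kernel Regression Through Pairs of Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian design assumption predicts how kernel regression overfits from the eigenspectrum alone. We determine when this prediction is correct, without assuming independence or concentration of the features. For ridges at the scale where the regressor fits the noise, and under a standard capacity condition, the predicted error at a typical test point is correct **if and only if** one explicit kernel has a nearly constant diagonal and, at a typical test point, no large entry with any training point. A quantitative form of this condition gives the exact test error of the ridgeless interpolant. We also show that a Hölder kernel in fixed dimension with polynomial eigen-decay never has sub-Gaussian features, although such a kernel can satisfy our condition, even in dimension one. The condition holds for every dot-product kernel on a sphere whose dimension grows, however slowly. It fails for the Laplace kernel in every fixed dimension.

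## 1 Introduction

Much of what is believed about overfitting in kernel ridge regression (KRR) comes from replacing the eigenfunctions of the kernel by independent Gaussian variables. The resulting formulas depend only on the eigenvalues. For example, when $\lambda_k\sim ck^{-1-\alpha}$, they predict that the interpolant has test error $\alpha\sigma^2$, where $\sigma^2$ is the noise variance.

Cheng, Lucchi, Kratsios and Belius [1] proved tempered overfitting for independent sub-Gaussian features and observed that dependent features can behave differently. They asked which further properties of the features govern overfitting, and whether the success of the Gaussian formulas means that realistic data have independent eigenfunctions.

**Contributions.**

1. We give a necessary and sufficient condition for the Gaussian prediction at the interpolation scale (Theorem 4.1). It involves only two independent inputs.
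2. Under a moment form of the condition, we obtain the exact ridgeless test error for polynomial eigen-decay (Theorem 4.2).
3. We answer the question about independence negatively. For Hölder kernels in fixed dimension, the sub-Gaussian design forces exponential decay (Proposition 4.3). Yet for every $\alpha>0$, an explicit Hölder kernel on the circle with $\lambda_k\sim ck^{-1-\alpha}$ has limiting test error $\alpha\sigma^2$ (Corollary 5.1).
4. We decide the condition for standard kernels, and obtain a two-point characterization of the Marchenko–Pastur law (Corollaries 5.2–5.4).

**Motivation.** The eigenfunctions of a kernel are all functions of one input, so they are strongly dependent. An explanation of the Gaussian formulas should rest on a property that such functions can have.

**Organization of the Paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 applies them, and Section 6 discusses their scope. Appendix A contains the proofs and Appendix B the technical lemmata.

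## 2 Previous Work

### 2.1 (Sub-)Gaussian Design

The spectral formulas appear in [2, 3, 4] and underlie the taxonomy of overfitting in [5]. Cheng and Montanari [6] proved them for independent sub-Gaussian or convexly concentrated features; see also [7]. Misiakiewicz and Saeed [8] proved them under concentration assumptions on the eigenfunctions. Dot-product kernels with sample size polynomial in the dimension are treated in [9]. All of these give sufficient conditions. Barzilai and Shamir [10] allow very general features, but obtain bounds and not exact limits.

### 2.2 Random Matrices with Dependent Entries

Concentration of all quadratic forms implies the Marchenko–Pastur law [11]. For isotropic vectors, Yaskov [12] showed that concentration of quadratic forms in the sample resolvent is necessary and sufficient. This is the closest characterization we know, but it refers to the random matrix under study. Random Vandermonde matrices depart from the law at the fourth moment [13], whereas random subsets of sufficiently incoherent frames have universal spectra [14]. Both facts suggested our condition.

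### 2.3 Comparison to Other Results

| | Assumption on features | Exact constants | Converse |
|---|---|---|---|
| [1] | independent, sub-Gaussian | no | no |
| [10] | bounded feature norms | no | no |
| [6, 8] | concentration of quadratic forms | yes | no |
| This paper | condition on two inputs | yes | yes |

Our proof exchanges the population covariance for samples along a Poisson process. It borrows from Guerra's sum rules [15], stochastic localization [16] and the barrier method [17]. Expected determinants were used to derive Gaussian-type formulas in [18].

## 3 Setting

Let $\mu$ be a probability measure and
$$K(x,x')=\sum_k\lambda_k\psi_k(x)\psi_k(x'),$$
where the $\psi_k$ are orthonormal in $L^2(\mu)$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$ are summable. Unless called fixed, $K$ and $\mu$ may depend on $N$. Limits are taken as $N\to\infty$.

The inputs $x_1,\dots,x_N$ are i.i.d. from $\mu$. The labels are $f^\star(x_i)+\epsilon_i$, with independent centered noise of variance $\sigma^2$. Write $\mathbf K=[K(x_i,x_j)]$ and $\mathbf K_x=[K(x_i,x)]$. The regressor with ridge $t$ is $\hat f(x)=\mathbf K_x^\top(\mathbf K+t)^{-1}\mathbf y$. Define
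$$v(x)=K(x,x)-\mathbf K_x^\top(\mathbf K+t)^{-1}\mathbf K_x,\qquad V(x)=\|(\mathbf K+t)^{-1}\mathbf K_x\|^2,$$
$$\hat\ell=N^{-1}\operatorname{tr}\mathbf K(\mathbf K+t)^{-1}.$$

The test error $\mathcal R=\mathbb E_{x,\epsilon}(\hat f(x)-f^\star(x))^2$ is the sum of a bias $\mathcal B$ and the variance $\mathcal V=\sigma^2\mathbb E_xV(x)$. If $f^\star$ is a centered random function with covariance $K$, the mean squared error at $x$ is $v(x)+(\sigma^2-t)V(x)$. So $v$ and $V$ describe that error at every noise level.

**The Gaussian prediction.** Put $\operatorname{df}(\kappa)=\sum_k\lambda_k/(\lambda_k+\kappa)$, and let $\kappa>0$ solve $\operatorname{df}(\kappa)+t/\kappa=N$. Set
$$p_k=\frac{\lambda_k}{\lambda_k+\kappa},\qquad \ell=\frac1N\sum_kp_k,\qquad\tau=\frac1N\sum_kp_k^2,\qquad\theta=1-\ell=\frac t{N\kappa}.$$
The Gaussian design predicts $v\approx N\kappa-t$, $V\approx\tau/(1-\tau)$ and $\hat\ell\approx\ell$. A subscript $\rho$ means that the ridge $t=t_N$ is replaced by $\rho t$.

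**Assumption 3.1 (Scale of the ridge).** $\liminf\theta>0$.

**Assumption 3.2 (Capacity).** There are $C,c>0$ such that $\operatorname{df}(L\kappa)\le CNL^{-c}$ for all $L\ge1$.

For a fixed kernel with $\lambda_k\asymp k^{-1-\alpha}$, both hold when $t$ is any fixed positive multiple of $N\lambda_N$, however small. The predicted variance is then of order $\sigma^2$.

The next assumption is used only to average over test points. Let $H_L(x)=N^{-1}\sum_k\frac{\lambda_k}{\lambda_k+L\kappa}\psi_k(x)^2$.

**Assumption 3.3 (Leverage).** There are $C,c>0$ such that, with $b_L=CL^{-c}$,
$$N\,\mathbb E[H_L^2;\,H_L>b_L]\le b_L\qquad\text{for all }L\ge1.$$

If $H_L$ is constant in $x$, as for dot-product kernels on the sphere, this follows from Assumption 3.2.

**Definition 3.4.** The *equivalent kernel* is
$$h(x,x')=\frac1N\sum_kp_k\psi_k(x)\psi_k(x').$$
Let $x,x'\sim\mu$ be independent. We call $h$

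- *flat* if $h(x,x)-\ell\to0$ in probability;
- *collision-free* if $N\,\mathbb P(|h(x,x')|>\varepsilon)\to0$ for every $\varepsilon>0$.

The last quantity is the expected number of training points with $|h(x,x_i)|>\varepsilon$.

## 4 Main Result

### 4.1 When the Gaussian Prediction Is Correct

**Theorem 4.1 (Two-point criterion).** Suppose Assumption 3.1 holds. Consider the following statements, each required for every fixed $\rho>0$.

(a) The kernel $h_\rho$ is flat and collision-free.

(b) In probability over the sample and a test point $x$,
$$\frac{v_\rho(x)+\rho t}{N\kappa_\rho}\to1,\qquad V_\rho(x)-\frac{\tau_\rho}{1-\tau_\rho}\to0.$$

(c) $\hat\ell_\rho-\ell_\rho\to0$ in probability.

Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Under Assumption 3.2, **the three statements are equivalent**. If (a) and Assumption 3.3 hold, then also
$$\mathbb E\Big|\mathcal V-\frac{\sigma^2\tau}{1-\tau}\Big|\to0.$$

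*Proof Idea.* We start from the deterministic resolvent predicted by the Gaussian design, and gradually replace the population covariance by samples. Along this path, the mean squared error of the diagonal entries and the fourth moment of the off-diagonal entries satisfy a closed differential inequality. This gives sufficiency. The same path expresses the error in the predicted log-determinant as the integral of a nonnegative function, which gives necessity. See Appendices A.1–A.4. ∎

### 4.2 Ridgeless Regression

At $t=0$, a few very small eigenvalues of $\mathbf K$ can dominate the variance. A rate in the two-point condition excludes this. Let
$$D_M(x,x')=\frac1M\sum_{k\le M}\psi_k(x)\psi_k(x').$$

**Theorem 4.2 (Exact tempered overfitting).** Fix a kernel with $\lambda_k\asymp k^{-1-\alpha}$, $\alpha>0$, and a target in its RKHS. Suppose that for some integer $q\ge2$, some $\beta>\max(1,\alpha)$ and all $M$,
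$$\mathbb E|D_M(x,x)-1|^{2q}+\mathbb E|D_M(x,x')|^{2q}\le CM^{-\beta}.\tag{1}$$
Then $\mathbf K$ is almost surely invertible, and the minimum norm interpolant satisfies
$$\mathbb E\Big|\mathcal R-\frac{\sigma^2\tau_0}{1-\tau_0}\Big|\to0.$$
If $\lambda_k\sim ck^{-1-\alpha}$, then $\mathcal R\to\alpha\sigma^2$ in $L^1$.

*Proof Idea.* Theorem 4.1 handles the ridges $\rho N\lambda_N$. A trace moment bound shows that the eigenvalues of $\mathbf K$ far below $N\lambda_N$ are too few to contribute. See Appendix A.5. ∎

Independent, uniformly sub-Gaussian features satisfy (1) with $\beta=q$ for every $q$, by the moment bound for independent sums.

### 4.3 Independent versus Dependent Features

Call a fixed pair $(K,\mu)$ *$(d,\gamma)$-regular* if the input space is a metric space that can be partitioned into at most $C\delta^{-d}$ measurable cells of diameter at most $\delta$, for each $\delta\le1$, and
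$$K(x,x)+K(y,y)-2K(x,y)\le C\operatorname{dist}(x,y)^\gamma.$$
This includes every Hölder continuous kernel on a bounded subset of $\mathbb R^d$.

**Proposition 4.3.** Let $(K,\mu)$ be $(d,\gamma)$-regular. Suppose that for some $B$, every finite combination $f=\sum e_k\psi_k$ with $\sum e_k^2=1$ satisfies $\mathbb E\exp(f^2/B^2)\le2$. Then $\lambda_k\le Ce^{-ck}$.

*Proof Idea.* Approximating an isotropic sub-Gaussian vector in $\mathbb R^M$ takes exponentially many cells, while regularity supplies a number polynomial in $1/\lambda_M$. See Appendix A.6, and [19] for related comparisons of covering numbers and spectra. ∎

The hypothesis holds for independent, uniformly sub-Gaussian eigenfunctions. So the sub-Gaussian design with polynomial decay describes no fixed Hölder kernel in fixed dimension.

## 5 Examples

The proofs are in Appendix A.7.

### 5.1 A Kernel in Dimension One

**Corollary 5.1.** Let $\alpha>0$, let $m>\max(1,\alpha)$ be an integer, and let $\mu$ be uniform on $[0,1]$. For the Hölder continuous kernel
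$$K(x,y)=\sum_{k\ge1}k^{-1-\alpha}\cos\big(2\pi k^m(x-y)\big),$$
the ridgeless test error converges to $\alpha\sigma^2$ in $L^1$, for every target in the RKHS.

### 5.2 Growing versus Fixed Dimension

**Corollary 5.2.** Let $\mu$ be uniform on $\mathbb S^d$, where $d=d_N\to\infty$ at any rate. For every sequence of dot-product kernels and ridges, $h$ is flat and collision-free. Hence (b) and (c) hold under Assumption 3.1. The formula for $\mathcal V$ holds if Assumption 3.2 holds too.

No relation between $N$ and $d$ is needed, and the kernel may change arbitrarily with $N$.

**Corollary 5.3.** Let $(K,\mu)$ be $(d,\gamma)$-regular with $\lambda_k\asymp k^{-1-\gamma/d}$, and let $t=N\lambda_N$. Then (a), (b) and (c) all fail.

With $\gamma=1$ and uniform inputs, this covers the Laplace kernel on a $d$-dimensional ball or sphere, and the two-layer ReLU neural tangent kernel on $\mathbb S^d$ [20].

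### 5.3 The Marchenko–Pastur Law

**Corollary 5.4.** Let $\xi,\xi',\xi_1,\dots,\xi_N$ be i.i.d. in $\mathbb R^M$ with $\mathbb E\xi\xi^\top=I$, and let $M/N$ converge in $(0,\infty)$. The spectral distribution of $N^{-1}\sum\xi_i\xi_i^\top$ converges in probability to the Marchenko–Pastur law if and only if
$$\|\xi\|^2/M\to1\ \text{in probability}\quad\text{and}\quad N\,\mathbb P(|\xi\cdot\xi'|>\varepsilon M)\to0\ \text{ for all }\varepsilon>0.$$

## 6 Discussion

### 6.1 Beyond Independent Features

Within the scope of Theorem 4.1, the Gaussian prediction can fail in exactly two ways. Leverage may be spread unevenly over the inputs, or a test point may have an individually influential neighbor. Dependence that is visible only through three or more inputs adds no further obstruction.

For a translation-invariant kernel on a torus with uniform inputs, flatness is automatic, $|h|\le1$ and $N\mathbb Eh^2\le1$. Indexing the $p_k$ by frequencies, the criterion becomes
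$$N\,\mathbb Eh^4=N^{-3}\sum_{k_1+k_2=k_3+k_4}p_{k_1}p_{k_2}p_{k_3}p_{k_4}\to0.$$
For these kernels, the information missing from the spectrum is the additive structure of the leading frequencies.

### 6.2 Limitations

The equivalence concerns positive ridges. At zero ridge we prove only that (1) is sufficient. Failure of (b) does not exclude an accidental agreement of the single number $\mathcal V$ with its prediction. Unlike [6, 8], we give no convergence rates and no relative-error formula for the bias of an individual target.

### 6.3 Future Research

It remains to find a necessary and sufficient condition at zero ridge, and formulas that replace the Gaussian ones when collisions occur.

# Appendix

## A Proof

Constants may change from line to line and never depend on $N$. Put $P=\operatorname{diag}(p_k)$ and $z_x=(\sqrt{p_k/N}\,\psi_k(x))_k$. Then $\|P\|<1$, $\mathbb E\|z_x\|^2=\ell$, and
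$$h(x,y)=z_x\cdot z_y,\qquad N\mathbb Ez_xz_x^\top=P,\qquad K(x,y)/t=\theta^{-1}z_x^\top(I-P)^{-1}z_y.\tag{2}$$

We use three elementary facts.

*Changing the ridge.* Both $\kappa$ and $\theta$ increase with $t$, so $\kappa_\rho/\kappa$ lies between $1$ and $\rho$. Hence Assumptions 3.1 and 3.2 pass from $t$ to $\rho t$. Differentiating $t=N\kappa-\kappa\operatorname{df}(\kappa)$ gives
$$\frac{d\kappa}{dt}=\frac1{N(1-\tau)},\qquad\text{where }1-\tau\ge\theta.\tag{3}$$

*Flatness holds in $L^1$.* We have $\mathbb E|\|z_x\|^2-\ell|=2\mathbb E(\ell-\|z_x\|^2)_+$. So if $h$ is flat, then
$$\mathbb E\big|\|z_x\|^2-\ell\big|\to0,\qquad\mathbb E\big[\|z_x\|^2;\|z_x\|^2>2\big]\to0.\tag{4}$$

*Adding a point.* For any finite sample let $Q=t(\mathbf K+t)^{-1}$. If one point is added, block inversion shows that the new matrix minus $Q\oplus0$ is positive semidefinite of rank one. Its trace is therefore at most one. Consequently,
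$$\sum_i|Q_{ii}-\theta|\ \text{ changes by at most }2,\qquad\operatorname{tr}(I-Q)\ \text{ changes by at most }1.\tag{5}$$

### A.1 The Poisson path

Let $x_1,x_2,\dots$ be i.i.d., and let $n(s)$ be an independent Poisson process of rate $N$. For $0\le s\le1$ define
$$R_s=\Big(I-sP+\theta^{-1}\sum_{i\le n(s)}z_{x_i}z_{x_i}^\top\Big)^{-1},\qquad\|R_s\|\le\frac1{1-s\|P\|}.$$
For fresh independent inputs $x,y,w$, write
$$r_{xy}=z_x^\top R_sz_y,\qquad u_x=r_{xx},\qquad\zeta_x=1-\frac1{\theta+u_x}=\frac{u_x-\ell}{\theta+u_x}.$$

Between arrivals, $R_s'=R_sPR_s$, so $r_{xy}'=N\mathbb E_w[r_{xw}r_{wy}]$. By the Sherman–Morrison formula, an arrival at $w$ subtracts $J=r_{xw}r_{wy}/(\theta+u_w)$ from $r_{xy}$. Hence, for bounded features and a polynomial $F$,
$$\frac d{ds}\mathbb EF(r_{xy})=N\mathbb E\Big[F'(r_{xy})r_{xw}r_{wy}\zeta_w+F(r_{xy}-J)-F(r_{xy})+F'(r_{xy})J\Big].\tag{6}$$
The same formula holds with $y=x$.

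**Lemma A.1 (Propagation).** Run this path with any feature map such that $\|z_x\|^2\le2$ and $P:=N\mathbb Ez_xz_x^\top\preceq I$. Take any $\theta\in[\theta_0,1]$ with $\theta_0>0$, and put $\ell=1-\theta$. Define
$$e(s)=\mathbb E(u_x-\ell)^2,\qquad m(s)=N\mathbb Er_{xy}^4.$$
Then for $s\le1-\eta$,
$$e(s)+m(s)\le C(\eta,\theta_0)\big(e(0)+m(0)\big).$$

*Proof.* For every realization and all $x,y$,
$$|r_{xy}|\le2/\eta,\qquad N\mathbb E_wr_{xw}^2=z_x^\top R_sPR_sz_x\le2/\eta^2,\qquad|\zeta_x|\le|u_x-\ell|/\theta.\tag{7}$$
Apply (6) with $y=x$ and $F(u)=(u-\ell)^2$. By (7),
$$e'\le\theta^{-1}N\mathbb E\big[\big((u_x-\ell)^2+(u_w-\ell)^2\big)r_{xw}^2\big]+\theta^{-2}m\le C(e+m).$$

Next take $F(r)=r^4$, whose remainder in (6) is $6r^2J^2-4rJ^3+J^4\le8r^2J^2+3J^4$. With $\Delta=N\mathbb E_w[\zeta_wz_wz_w^\top]$, we get
$$m'\le4N\mathbb E\big[r_{xy}^3\,z_x^\top R_s\Delta R_sz_y\big]+CN^2\mathbb E\big[r_{xy}^2r_{xw}^2r_{wy}^2\big]+CN^2\mathbb E\big[r_{xw}^4r_{wy}^4\big].$$

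The third term is at most $Cm$, by integrating over $y$ and using (7). In the second, use $2r_{xy}^2r_{xw}^2\le r_{xy}^4+r_{xw}^4$, and integrate $r_{wy}^2$ over $w$ or over $y$ respectively. This also gives $Cm$.

For the first term, let $w'$ be an independent copy of $w$. Then
$$\|\Delta\|_F^2=N^2\mathbb E_{w,w'}\big[\zeta_w\zeta_{w'}(z_w\cdot z_{w'})^2\big]\le N^2\mathbb E_{w,w'}\big[\zeta_w^2(z_w\cdot z_{w'})^2\big]\le2N\mathbb E_w\zeta_w^2.$$
Moreover, every Hilbert–Schmidt operator $B$ satisfies
$$N\mathbb E_{x,y}(z_x^\top Bz_y)^2\le\|B\|_F^2/N.\tag{8}$$
By Cauchy–Schwarz, the first term is at most $C(N\mathbb Er_{xy}^6)^{1/2}e^{1/2}\le C\sqrt{me}$.

Thus $(e+m)'\le C(e+m)$, and Grönwall's inequality concludes the proof. ∎

### A.2 Sufficiency

Assume (a). It suffices to treat $\rho=1$.

**Step 1: truncation.** Let $\tilde z_x=z_x\mathbf 1\{\|z_x\|^2\le2\}$ and $\tilde P=N\mathbb E\tilde z_x\tilde z_x^\top\preceq P$. By (4), $\operatorname{tr}(P-\tilde P)=o(N)$.

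Run the path with $\tilde z$, $\tilde P$ and the original $\theta$. Flatness gives $e(0)\to0$. Since $N\mathbb Eh^2=\tau\le1$,
$$m(0)\le\varepsilon^2+16N\,\mathbb P(|h(x,x')|>\varepsilon)$$
for every $\varepsilon$, so $m(0)\to0$. Fix $\eta\in(0,1)$ and $s=1-\eta$. Lemma A.1 gives $e(s)\to0$.

**Step 2: the diagonal at time $s$.** Let $Z$ have columns $\tilde z_{x_i}$ for $i\le n(s)$, and set
$$Q^s=\big(I+\theta^{-1}Z^\top(I-s\tilde P)^{-1}Z\big)^{-1}=I-\theta^{-1}Z^\top R_sZ.$$
Its $i$th diagonal entry is $\theta/(\theta+u)$, where $u$ is $u_{x_i}$ computed without the point $x_i$. Since $|\theta/(\theta+u)-\theta|\le|u-\ell|$, Mecke's formula (Lemma B.1) gives
$$\mathbb E\sum_i|Q^s_{ii}-\theta|\le N\sqrt{e(s)}=o(N).$$

**Step 3: restoring the kernel.** Let $Q'=(I+\theta^{-1}Z^\top(I-P)^{-1}Z)^{-1}$, so that $Q'\preceq Q^s$. Put
$$X=R_s^{1/2}(P-s\tilde P)R_s^{1/2},\qquad Y=\theta^{-1}R_s^{1/2}ZZ^\top R_s^{1/2}.$$
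Both are positive semidefinite, and $I-X-Y=R_s^{1/2}(I-P)R_s^{1/2}$ is positive and invertible. Also, $\operatorname{tr}(I-Q^s)=\operatorname{tr}Y$ and $\operatorname{tr}(I-Q')=\operatorname{tr}Y(I-X)^{-1}$. Using $Y\preceq I-X$,
$$\sum_i|Q^s_{ii}-Q'_{ii}|=\operatorname{tr}\big[YX(I-X)^{-1}\big]\le\operatorname{tr}X\le\eta N\mathbb E_xu_x+\eta^{-1}\operatorname{tr}(P-\tilde P).$$
The expectation of the right side is at most $\eta N+o(N)$.

**Step 4: restoring the sample.** By (2), the block of $Q'$ on the untruncated points is the matrix $Q$ of those points. That sample differs from $x_1,\dots,x_{N+1}$ by at most $\eta N+o(N)$ points in expectation. By (5) and exchangeability, the matrix $Q$ of $x_1,\dots,x_{N+1}$ satisfies
$$\limsup\mathbb E|Q_{N+1,N+1}-\theta|\le3\eta.$$
Now $Q_{N+1,N+1}=t/(t+v(x_{N+1}))$, and $\eta$ is arbitrary. Since $\theta=t/(N\kappa)$ is bounded below, the first limit in (b) follows.

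**Step 5: the noise term.** The function $\rho\mapsto v_\rho(x)/t$ is concave, with derivative $V_\rho(x)$. By Steps 1–4, for each $\rho$ it differs by $o(1)$ in probability from
$$G(\rho)=(N\kappa_\rho-\rho t)/t.$$
By (3), $G'(\rho)=\tau_\rho/(1-\tau_\rho)$. These derivatives are equicontinuous at $\rho=1$, because $\tau_\rho/\tau$ lies between $1$ and $\rho^{-2}$ and $1-\tau_\rho\ge\theta_\rho$.

Bound $V(x)$ between the difference quotients on $[1,1+\delta]$ and $[1-\delta,1]$. Letting $N\to\infty$ and then $\delta\to0$ proves the second limit in (b).

Finally, (b) gives $\mathbb E|Q_{N+1,N+1}-\theta|\to0$ at each ridge. Exchangeability and (5) then give (c). ∎

### A.3 Necessity

In this subsection the path uses the untruncated features. Let $g(y)=y-1-\log y\ge0$. Let $\mathbf K^\circ$ be the kernel matrix of $x_1,\dots,x_{n(1)}$, and put $\hat\ell^\circ_\rho=N^{-1}\operatorname{tr}\mathbf K^\circ(\mathbf K^\circ+\rho t)^{-1}$.

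**Lemma A.2 (Sum rule).** For every kernel, every $N$ and every $t>0$,
$$\int_1^\infty\big(\ell_\rho-\mathbb E\hat\ell^\circ_\rho\big)\frac{d\rho}\rho=\int_0^1\mathbb E\,g(\theta+z_x^\top R_sz_x)\,ds.\tag{9}$$

*Proof.* The operator $R_s^{-1}-I$ is trace class. The process $\log\det R_s^{-1}$ starts at zero and has drift $-\operatorname{tr}PR_s=-N\mathbb E_xu_x$. An arrival at $w$ adds $\log(1+u_w/\theta)$. These quantities are integrable, because $\|R_s\|\le(1-\|P\|)^{-1}$. Therefore
$$\frac1N\frac d{ds}\mathbb E\log\det R_s^{-1}=-\mathbb Eg(\theta+u_x)-\ell-\log\theta.$$

By (2), $\det R_1^{-1}=\det(I-P)\det(I+\mathbf K^\circ/t)$. So the right side of (9) equals
$$\mathcal I(t)-\frac1N\mathbb E\log\det(I+\mathbf K^\circ/t),$$
where
$$\mathcal I(t)=\frac1N\sum_k\log\Big(1+\frac{\lambda_k}\kappa\Big)-\log\frac t{N\kappa}-1+\frac t{N\kappa}.$$
The partial derivative of this expression in $\kappa$ is $(1-\ell-\theta)/\kappa=0$. Hence $t\mathcal I'(t)=-\ell$. Since $\mathcal I(\infty)=0$, we get $\mathcal I(t)=\int_1^\infty\ell_\rho\,d\rho/\rho$. Likewise, $N^{-1}\log\det(I+\mathbf K^\circ/t)=\int_1^\infty\hat\ell^\circ_\rho\,d\rho/\rho$. ∎

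Now assume (c) and Assumption 3.2. Again it suffices to prove (a) at $\rho=1$.

By (5), $\mathbb E|\hat\ell^\circ_\rho-\hat\ell_\rho|\le N^{-1/2}$, so $\ell_\rho-\mathbb E\hat\ell_\rho^\circ\to0$ for each $\rho$. Since $\kappa_\rho\ge\rho\theta\kappa$, this difference is at most $\ell_\rho\le C\rho^{-c}$. Dominated convergence for its positive part shows that both sides of (9) tend to zero. As $g(1+y)\ge c\min(y^2,|y|)$ for $y>-1$, we obtain
$$\int_0^1\mathbb E|u_x-\ell|\,ds\to0.\tag{10}$$

**Flatness.** We have $\|z_x\|^2\ge(1-s)u_x$, so
$$\mathbb E(\ell-\|z_x\|^2)_+\le s+\mathbb E|u_x-\ell|.$$
Average over $s\in[0,\eta]$, use (10), and let $\eta\to0$. Since $\mathbb E\|z_x\|^2=\ell$, this proves flatness, and hence (4).

**No collisions.** By (10), choose $s=s_N\in[1/4,1/2]$ with $\mathbb E|u_x-\ell|\to0$. Then $\|R_s\|\le2$. Put $\bar R=\mathbb ER_s$.

Take expectations in $R_sR_s^{-1}=I$. The Mecke and Sherman–Morrison formulas give
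$$\bar R-I=sN\,\mathbb E\big[\zeta_wR_sz_wz_w^\top\big].$$
Here $|\zeta_w|\le1/\theta$ and $\zeta_w\to0$ in probability. By (4), the trace norm of $\bar R-I$ is $o(N)$. Its operator norm is at most one, so $\|\bar R-I\|_F^2=o(N)$. By (8),
$$N\mathbb E\big(z_x^\top\bar Rz_w-h(x,w)\big)^2\to0.\tag{11}$$

Let $A=\{x:\|z_x\|^2\le2\}$, on which $u_x\le4$. For $x,w\in A$, adding the point $w$ lowers $u_x$ on average by
$$\mathbb E\Big[\frac{r_{xw}^2}{\theta+u_w}\,\Big|\,x,w\Big]\ge\frac{(z_x^\top\bar Rz_w)^2}5.$$
Apply the variance inequality of Lemma B.1 to $u_x$ for each $x\in A$, and integrate over $x$:
$$sN\,\mathbb E\big[(z_x^\top\bar Rz_w)^4;\,x,w\in A\big]\le25\,\mathbb E\big[(u_x-\ell)^2;\,x\in A\big]\le100\,\mathbb E|u_x-\ell|\to0.\tag{12}$$

Finally, $N\mathbb E[h(x,w)^2;x\notin A]\le\mathbb E[\|z_x\|^2;x\notin A]\to0$, and symmetrically in $w$. Together with (11), (12) and Markov's inequality, this gives $N\mathbb P(|h(x,w)|>\varepsilon)\to0$. ∎

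### A.4 Averaging over test points

Return to the sample of size $N$. Let $\Lambda=\operatorname{diag}(\lambda_k)$, $\phi_x=(\sqrt{\lambda_k}\psi_k(x))_k$ and $S=\sum_{i\le N}\phi_{x_i}\phi_{x_i}^\top$. Define
$$R=\kappa^{-1}(\Lambda+\kappa)^{1/2}\,t(S+t)^{-1}(\Lambda+\kappa)^{1/2}.$$
Then $R-I$ is compact and $v(x)=N\kappa\,z_x^\top Rz_x$.

**Lemma A.3.** Under Assumption 3.3, $\mathbb E\operatorname{tr}(R-2)_+^p\le C_pN$ for every $p\ge1$.

*Proof.* Fix $L\ge1$, and set
$$y_i=N^{-1/2}(\Lambda+L\kappa)^{-1/2}\phi_{x_i},\qquad P_L=N\mathbb Ey_1y_1^\top,\qquad Y=P_L-\sum_iy_iy_i^\top.$$
The operator $t(S+t)^{-1}$ increases with $t$, and $t\le NL\kappa$. Hence
$$R\preceq L\,U(I-Y)^{-1}U,\qquad U=(\Lambda+\kappa)^{1/2}(\Lambda+L\kappa)^{-1/2},\qquad\|U\|\le1.$$
So $R$ has no more eigenvalues above $2L$ than $Y$ has above $1/2$.

Let $W=N\mathbb E\|y_1\|^2y_1y_1^\top$. Since $\|y_1\|^2=H_L(x_1)$, Assumption 3.3 bounds $W$ by $b_LP_L$ plus a positive operator of trace at most $b_L$. Thus $\|W\|\le2b_L$ and $\operatorname{tr}W\le2b_LN$.

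Lemma B.2 with $\vartheta=(2b_L)^{-1/2}$ bounds the expected number of eigenvalues of $Y$ above $1/2$ by $N/(e^{\vartheta/2}-1-\vartheta/2)$. This is at most $C_jNL^{-j}$ for every $j$. Integrating over $L$ proves the claim. ∎

Since $v$ is nonnegative and concave in $t$, for $L>2$ we have
$$\theta V(x)\le\theta v(x)/t=z_x^\top Rz_x\le L\|z_x\|^2+z_x^\top(R-L)_+z_x.$$
By Lemma A.3 with $p=2$, the last term has expectation at most $C/(L-2)$. With (4), this makes $V(x)$ uniformly integrable. So its convergence in (b) holds in $L^1$, which completes the proof of Theorem 4.1. The same bound shows that $\mathbb Ev(x)\le CN\kappa$. ∎

### A.5 Ridgeless test error

Take $t=N\lambda_N$. Polynomial decay gives $\operatorname{df}(y)\le Cy^{-1/(1+\alpha)}$ for all $y>0$, with a matching lower bound for small $y$. Hence $\kappa_\rho\asymp\lambda_N$ for each fixed $\rho\ge0$, and Assumptions 3.1 and 3.2 hold for $\rho>0$.

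At zero ridge, $1-\tau_0=N^{-1}\sum p_k(1-p_k)\ge c$, as the indices $N\le k\le2N$ show. Since $\tau_\rho$ decreases in $\rho$, (3) gives
$$\tau_\rho=\tau_0+O(\rho)\quad\text{uniformly in }N.\tag{13}$$

**Step 1: positive ridges.** Fix $\rho>0$ and omit it from the notation. Summation by parts gives
$$h=\sum_M\omega_MD_M,\qquad\omega_M=\frac{M(p_M-p_{M+1})}N,\qquad\sum_M\omega_M=\ell\le1.$$
By Jensen's inequality and (1),
$$N\mathbb E|h(x,x)-\ell|^{2q}+N\mathbb E|h(x,x')|^{2q}\le C\sum_M(p_M-p_{M+1})M^{1-\beta}.$$
The differences $p_M-p_{M+1}$ sum to at most one, and each tends to zero. Since $\beta>1$, the right side tends to zero. This proves (a).

Apply the same decomposition at $L\kappa$, and write $\bar H=\mathbb EH_L\le CL^{-1/(1+\alpha)}$. It gives $\mathbb E|H_L/\bar H-1|^{2q}\le C/(N\bar H)$, and therefore
$$N\mathbb E[H_L^2;H_L>2\bar H]\le C\bar H.$$
So Assumption 3.3 holds, and Theorem 4.1 yields
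$$\mathbb E\Big|\mathcal V_\rho-\frac{\sigma^2\tau_\rho}{1-\tau_\rho}\Big|\to0\qquad(\rho>0).\tag{14}$$

**Step 2: counting small eigenvalues.** For $M\ge N$ let $\mathbf D=[D_M(x_i,x_j)]$. We claim that
$$\mathbb E\operatorname{tr}(\mathbf D-I)^{2q}\le CN(N/M)^\beta.\tag{15}$$
By the triangle inequality for Schatten norms, we may treat the diagonal and off-diagonal parts separately. The diagonal contributes at most $CNM^{-\beta}$.

For the off-diagonal part we decouple, as in [21]. It is the average of $4\Pi\mathbf D(I-\Pi)$ over all coordinate projections $\Pi$. By convexity, it suffices to bound $\mathbb E\operatorname{tr}(B'^\top BB^\top B')^q$. Here $B$ has columns $M^{-1/2}(\psi_k(x_i))_{k\le M}$, and $B'$ is built in the same way from an independent sample $x_1',\dots,x_N'$.

Conditionally on $B'$, Lemma B.3 bounds this expectation by
$$C(N/M)^q\,\mathbb E\operatorname{tr}(B'^\top B')^q+CN\,\mathbb E\Big(\sum_jD_M(x,x_j')^2\Big)^q.$$
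The same lemma gives $\mathbb E\operatorname{tr}(B'B'^\top)^q\le CN$. Its scalar case, with $\mathbb E_{x'}D_M(x,x')^2=D_M(x,x)/M$, bounds the last expectation by $C(N/M)^q+CNM^{-\beta}$. Finally, $\beta\le q$, because $\mathbb E|D_M(x,x')|^{2q}\ge M^{-q}$. This proves (15).

Now $\mathbf K\succeq M\lambda_M\mathbf D$. Take $M=2^iN$, and choose $c_0\le1$ so that $y_i:=c_02^{-i\alpha}t\le M\lambda_M/2$ for all $i\ge0$. By (15), the number $n_i$ of eigenvalues of $\mathbf K$ below $y_i$ satisfies
$$\mathbb En_i\le CN2^{-i\beta}.\tag{16}$$
Letting $i\to\infty$ shows that $\mathbf K$ is almost surely invertible.

**Step 3: removing the ridge.** Let $\nu_j$ be the nonzero eigenvalues of $S$, which are the eigenvalues of $\mathbf K$. Let $w_j$ be corresponding orthonormal eigenvectors, and put $m_j=w_j^\top\Lambda w_j$. Then
$$\mathcal V_\rho=\sigma^2\sum_j\frac{m_j\nu_j}{(\nu_j+\rho t)^2}.$$
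For every $\varepsilon>0$, it follows that
$$\mathcal V_\rho\le\mathcal V_0\le(1+\rho/\varepsilon)^2\mathcal V_\rho+\sigma^2\sum_{\nu_j<\varepsilon t}\frac{m_j}{\nu_j}.\tag{17}$$

Let $\Pi_i$ project onto the $w_j$ with $\nu_j<y_i$. Since $y_i\le t$,
$$(\Lambda+\kappa)^{1/2}\Pi_i(\Lambda+\kappa)^{1/2}\preceq2\kappa R.$$
The left side has rank $n_i$. Comparing its trace with the top $n_i$ min-max values of $R$ gives
$$\sum_{\nu_j<y_i}m_j\le2\kappa\Big(2n_i+n_i^{1-1/p}\big(\operatorname{tr}(R-2)_+^p\big)^{1/p}\Big).$$
Choose $p$ with $\beta(1-1/p)>\alpha$. By Hölder's inequality, (16), Lemma A.3 and $N\kappa\le Ct$,
$$\mathbb E\sum_{y_{i+1}\le\nu_j<y_i}\frac{m_j}{\nu_j}\le C2^{-i(\beta(1-1/p)-\alpha)}.$$
Hence the last sum in (17) has expectation tending to zero as $\varepsilon\to0$, uniformly in $N$.

In (17), let $N\to\infty$, then $\rho\to0$, then $\varepsilon\to0$. By (13) and (14), $\mathcal V_0-\sigma^2\tau_0/(1-\tau_0)\to0$ in $L^1$.

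**Step 4: the bias and the constant.** By Cauchy–Schwarz in the RKHS, the squared error of noiseless interpolation at $x$ is at most $\|f^\star\|_{\mathcal H}^2v_0(x)$. Since $v_0\le v$, we have $\mathbb E\mathcal B\le CN\kappa=O(N^{-\alpha})$.

If $\lambda_k\sim ck^{-1-\alpha}$, Riemann sums and an integration by parts give
$$1-\tau_0=\frac{\sum p_k(1-p_k)}{\sum p_k}\to\frac{\int_0^\infty y^{1+\alpha}(1+y^{1+\alpha})^{-2}dy}{\int_0^\infty(1+y^{1+\alpha})^{-1}dy}=\frac1{1+\alpha}.$$
Thus $\tau_0/(1-\tau_0)\to\alpha$. This proves Theorem 4.2. ∎

### A.6 Sub-Gaussian features in fixed dimension

Let $M$ be large with $\lambda_M>0$, and put $\psi=(\psi_k)_{k\le M}$. Regularity gives $\|\psi(x)-\psi(y)\|^2\le C\operatorname{dist}(x,y)^\gamma/\lambda_M$. So there is a partition into $n\le C(M\lambda_M)^{-d/\gamma}$ cells, on each of which $\|\psi(x)-\psi(y)\|^2\le M/2$.

Let $\bar\psi_A$ be the mean of $\psi$ on a cell $A$. Since $\mathbb E\|\psi\|^2=M$, we have $\sum_A\mu(A)\|\bar\psi_A\|^2\ge M/2$. Jensen's inequality in the direction of $\bar\psi_A$ gives $\mu(A)\exp(\|\bar\psi_A\|^2/B^2)\le2$. Hence
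$$M/2\le B^2\sum_A\mu(A)\log\frac2{\mu(A)}\le B^2\log(2n).$$
With the bound on $n$, this proves Proposition 4.3. ∎

### A.7 The examples

*Proof of Corollary 5.1.* Hölder continuity follows from $\sum_kk^{-1-\alpha}\min(1,k^m\delta)\le C\delta^{\alpha/m}$. The eigenfunctions are $\sqrt2\cos(2\pi k^mx)$ and $\sqrt2\sin(2\pi k^mx)$, each with eigenvalue $k^{-1-\alpha}/2$. Therefore
$$D_M(x,y)=\frac2M\sum_{k\le M/2}\cos\big(2\pi k^m(x-y)\big)+O(1/M).$$
Hua's lemma [22, Lemma 2.5] states that
$$\int_0^1\Big|\sum_{k\le n}e^{2\pi ik^mx}\Big|^{2^m}dx\le C_{m,\varepsilon}\,n^{2^m-m+\varepsilon}.$$
So (1) holds with $q=2^{m-1}$ and any $\beta<m$. Apply Theorem 4.2. ∎

*Proof of Corollary 5.2.* Write $h(x,x')=N^{-1}\sum_np_{(n)}B_nG_n(x\cdot x')$. Here $B_n$ is the dimension of the spherical harmonics of degree $n$, and $G_n$ is the Gegenbauer polynomial with $G_n(1)=1$. We have $|G_n|\le1$, $0\le p_{(n)}\le1$ and $\sum p_{(n)}B_n\le N$. Flatness is immediate.

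Fix $\varepsilon>0$, and let $n_0$ be least with $\sum_{n\le n_0}B_n>\varepsilon N/2$. For large $N$ we have $n_0\ge1$, and
$$N\le\frac4\varepsilon\binom{n_0+d}d,\qquad|h|>\varepsilon\ \Longrightarrow\ \sup_{n\ge n_0}|G_n|>\varepsilon/2.$$
Write $x\cdot x'=\cos\varphi$. Passing to subsequences leaves two cases.

Suppose first that $n_0$ is bounded, so that $N$ is at most polynomial in $d$. Laplace's formula reads $G_n(\cos\varphi)=\mathbb E(\cos\varphi+iU\sin\varphi)^n$, where $U$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. It gives $|G_n|\le|\cos\varphi|+d^{-1/2}$ for $n\ge1$. A collision thus requires $|\cos\varphi|>\varepsilon/4$, which has probability exponentially small in $d$.

Suppose next that $n_0\to\infty$. The classical Fourier expansion is
$$G_n(\cos\varphi)=\sum_{j=0}^n\pi_je^{i(n-2j)\varphi},\qquad\pi_j\propto\frac{(a)_j(a)_{n-j}}{j!\,(n-j)!},\qquad a=\frac{d-1}2.$$
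For $d\ge3$, the beta-binomial law $\pi$ is log-concave, with variance $n(n+d-1)/(4d)$. A log-concave law on the integers has largest atom at most an absolute constant over its standard deviation [23]. Summation by parts and unimodality now give
$$|G_n(\cos\varphi)|\le\frac{\max_j\pi_j}{\sin\varphi}\le\frac C{\sin\varphi}\sqrt{\frac d{n(n+d)}}.$$

A collision therefore requires $\sin\varphi\le y:=C_\varepsilon\sqrt{d/(n_0(n_0+d))}$. Since $\sin^2\varphi$ has the $\mathrm{Beta}(d/2,1/2)$ law, this has probability at most $y^d$. Using $\binom{n_0+d}d\le(e(n_0+d)/d)^d$, we conclude that
$$N\,\mathbb P(|h|>\varepsilon)\le\frac4\varepsilon\Big(eC_\varepsilon\sqrt{1/d+1/n_0}\Big)^d\to0.\qquad∎$$

*Proof of Corollary 5.3.* Assumptions 3.1 and 3.2 hold, $\ell\ge c$, and $N\kappa\asymp N^{-\gamma/d}$. Since
$$\|z_x-z_y\|^2\le\|\phi_x-\phi_y\|^2/(N\kappa),$$
there is a partition into at most $CN$ cells on which $\|z_x-z_y\|^2\le\ell/2$.

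Suppose $h$ is flat. Then the set $\{\|z_x\|^2\ge\ell/2\}$ eventually has measure at least $1/2$. By Cauchy–Schwarz, two independent inputs lie in this set and in the same cell with probability at least $1/(4CN)$. On that event,
$$h(x,y)=\tfrac12\big(\|z_x\|^2+\|z_y\|^2-\|z_x-z_y\|^2\big)\ge\ell/4.$$
So $h$ is not collision-free. Thus (a) fails, and Theorem 4.1 shows that (b) and (c) fail too. ∎

*Proof of Corollary 5.4.* Take $K(\xi,\xi')=\xi\cdot\xi'$ and $t=N$. Each $\kappa_\rho$ converges in $(0,\infty)$, and Assumptions 3.1 and 3.2 hold. Since $h_\rho=\xi\cdot\xi'/(N(1+\kappa_\rho))$, statement (a) is the stated pair of conditions. The equation for $\kappa_\rho$ is the Marchenko–Pastur equation. So (c) is convergence in probability of the Stieltjes transform at every $-\rho<0$, which is equivalent to convergence of the spectral distribution. ∎

## B Technical Lemmata

**Lemma B.1 ([24, Theorems 4.1 and 18.6]).** Let $\Xi$ be a Poisson process with finite intensity measure $\nu$. Whenever either side is absolutely integrable,
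$$\mathbb E\sum_{w\in\Xi}f(w,\Xi-\delta_w)=\int\mathbb Ef(w,\Xi)\,\nu(dw).$$
For every square-integrable functional $F$,
$$\operatorname{Var}F(\Xi)\ge\int\big(\mathbb E[F(\Xi+\delta_w)-F(\Xi)]\big)^2\,\nu(dw).$$

The inequality retains the first term of the Fock space expansion of the variance. We use both statements with $\nu=sN\mu$.

**Lemma B.2.** Let $y_1,\dots,y_N$ be i.i.d. in $\ell^2$ with $\mathbb E\|y_1\|^4<\infty$. Put
$$Y=\sum_i(\mathbb Ey_iy_i^\top-y_iy_i^\top),\qquad W=N\mathbb E\|y_1\|^2y_1y_1^\top.$$
If $\vartheta>0$ and $\vartheta^2\|W\|\le1$, then the expected number of eigenvalues of $Y$ above $1/2$ is at most
$$\frac{\vartheta^2\operatorname{tr}W}{e^{\vartheta/2}-1-\vartheta/2}.$$

*Proof.* First work in finite dimension. For independent symmetric $Z_i$ and a fixed symmetric $H$, Lieb's concavity theorem gives [25, Section 3]
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum Z_i\Big)\le\operatorname{tr}\exp\Big(H+\sum\log\mathbb Ee^{Z_i}\Big).$$
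For $X\succeq0$ we have $\log\mathbb Ee^{-\vartheta X}\preceq-\vartheta\mathbb EX+\vartheta^2\mathbb EX^2/2$. Since $\mathbb EY=0$, it follows that
$$\mathbb E\operatorname{tr}(e^{\vartheta Y}-I-\vartheta Y)\le\operatorname{tr}(e^{\vartheta^2W/2}-I)\le\vartheta^2\operatorname{tr}W.$$
The function $e^y-1-y$ is nonnegative, and increasing for $y\ge0$, which proves the bound. In $\ell^2$, apply this to the first $n$ coordinates and use monotone convergence of the eigenvalue count. ∎

The last lemma is a rank-one case of the noncommutative Rosenthal inequality of Junge and Xu. We include a short proof.

**Lemma B.3.** Let $y_1,\dots,y_N$ be i.i.d. vectors, $S=\sum y_iy_i^\top$, and $q\ge2$ an integer. Then
$$\mathbb E\operatorname{tr}S^q\le C_q\big(N\mathbb E\|y_1\|^{2q}+\operatorname{tr}(\mathbb ES)^q\big).$$

*Proof.* We may assume $\mathbb E\|y_1\|^{2q}<\infty$. Write $y=y_1$ and $S=S'+yy^\top$. For $y\ne0$, define $b\ge0$ by $y^\top S'^{q-1}y=\|y\|^2b^{q-1}$. Jensen's inequality gives $y^\top S'^jy\le\|y\|^2b^j$ for $0\le j\le q-1$. Expanding the power of $S$,
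$$y^\top S^{q-1}y\le\|y\|^2(\|y\|^2+b)^{q-1}\le2^q\big(\|y\|^{2q}+y^\top S'^{q-1}y\big).$$
Let $T=\mathbb E\operatorname{tr}S^q=N\mathbb E\,y^\top S^{q-1}y$. Independence, Hölder's inequality and $S'\preceq S$ give
$$T\le2^qN\mathbb E\|y\|^{2q}+2^q\big(\operatorname{tr}(\mathbb ES)^q\big)^{1/q}T^{1-1/q}.$$
Young's inequality completes the proof. ∎
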